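# Adaptive Parallel Tempering without Control of the Auxiliary Chains and Its Application to Projection-Free Temperature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for adaptive parallel tempering control all the chains at once, and so confine the temperatures and proposals to compact sets. We show that the auxiliary chains need not be controlled. We consider a bounded density on $\mathbb R^p$, finitely many ordered powers of it, and random-walk proposals such as normal laws with arbitrary covariances. Suppose that the adaptation diminishes almost surely, that the second inverse temperature stays away from one, and that the proposal of the target chain has a fixed normal component. Then the algorithm is ergodic if and only if the position and log density of the target chain are bounded in probability. If the Metropolis algorithm with the fixed component is geometrically ergodic, then ergodicity and the strong law for bounded functions always hold, even when the auxiliary chains escape to infinity. As an application, we remove all constraints on the temperatures from an order-preserving exchange-ratio rule. Under diminishing adaptation and the same geometric ergodicity, the rule converges to the ladder with the prescribed ratios, provided that every level has the fixed component and the support has infinite volume.

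## 1 Introduction

Parallel tempering (PT) runs one chain for a target distribution and several for flattened auxiliary distributions, and lets them exchange states (Geyer 1991; Hukushima and Nemoto 1996). Suitable temperatures and proposals are rarely known in advance, so they are often learned during the run.

Araki and Ikeda (2012) proposed such an adaptive PT algorithm. They pointed out that only the target marginal has to converge, and their general theorem assumes mixing of that marginal alone. To verify this for PT, however, they proved that all the chains mix together, assuming compact support and compact parameter sets. They left the non-compact case open.

Miasojedow et al. (2013) proved a strong law and convergence of the temperatures for differentiable targets with super-exponential tails and regular contours. They projected every parameter onto a compact set, and stated their belief that the projections are unnecessary. The general theorems of Fort et al. (2011) and Pompe et al. (2020) also rest on mixing of the joint chain. Unconstrained adaptation has been analyzed for single Metropolis chains (Saksman and Vihola 2010; Vihola 2011). Craiu et al. (2015) and Chotard (2026) derived ergodicity from boundedness conditions on the whole state and parameter. Zhao and Pillai (2024) suggested informally that only the coldest chain matters.

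The difficulty is that a hot chain out of equilibrium keeps passing states to the target chain. Without bounds on the parameters it may never reach equilibrium, or have one.

We prove three results for bounded densities on $\mathbb R^p$, under diminishing adaptation and with a fixed normal component in the proposal of the target chain.

1. If the second inverse temperature stays away from one, the algorithm can fail only by escape of the target chain (Theorem 1).
2. If, in addition, the plain Metropolis algorithm is geometrically ergodic, escape is impossible (Theorem 2). The inverse temperatures may tend to zero, and the auxiliary proposal covariances may degenerate or explode.
3. For such targets with support of infinite volume, and with the fixed component at every level, an exchange-ratio rule converges with no constraint on the temperatures (Theorem 3).

The proofs show that any persistent bias must be paid for by a decrease of energy. Since the auxiliary chains can hold unlimited energy, the main task is to charge the payment to the target chain. We do this by an induction over clusters of particles on widely separated time scales.

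Several tools are classical. Lemma 1 combines the Feynman–Kac bounds of Donsker and Varadhan (1975), the heat functional of Crooks (1998), and a volume count in the spirit of Carne (1985). Drift over stopping times follows Meyn and Tweedie (1994), and freezing the parameter follows Roberts and Rosenthal (2007).

Sections 2 and 3 define the algorithms, and Section 4 gives two counterexamples. Section 5 states the energy inequalities and Section 6 the convergence theorems. Section 7 concludes. The proofs are in the Appendix.

## 2 Parallel Tempering Algorithm

Let $\pi$ be a bounded probability density on $\mathbb R^p$ and $S=\{\pi>0\}$. The *energy* is $H=\log(\sup\pi/\pi)\ge0$ on $S$. We write $\pi_t$ for the distribution on $S$ proportional to $e^{-tH}$, when it exists. Fix $L\ge2$. The inverse temperatures satisfy
$$1=t_1\ge t_2\ge\dots\ge t_L\ge t_{L+1}:=0,$$
and the state is $z=(x_1,\dots,x_L)\in S^L$.

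With probability $\alpha_r\in(0,1)$ the algorithm makes a *parallel step*. Each level $l$ makes an independent Metropolis move for $e^{-t_lH}$ with increment law $q_l$, rejecting points outside $S$. Otherwise it makes an *exchange step*. Each pair $(l,l+1)$ is chosen with overall probability $\varsigma=(1-\alpha_r)/(L-1)$, and is exchanged with probability
$$R_l(z,t)=1\wedge e^{-(t_l-t_{l+1})(H(x_{l+1})-H(x_l))}.$$
The kernel is denoted by $P_\theta$, where $\theta=(t_l,q_l)_{l\le L}$.

We implement each test by accepting when the increase of $\sum_lt_lH(x_l)$ is at most a fresh standard exponential variable. Let $\omega_n$ be the sum of the $L$ exponential variables supplied for step $n$.

Fix a nondegenerate centered normal law $q_*$ and constants $\eta\in(0,1]$ and $b\ge1$.

- A law is *regular* if it is the law of $A\zeta$, where $A$ is any invertible matrix, $\zeta$ has a symmetric density bounded by $b$, and $E|\zeta|\le b$. We take $b$ large enough that all nondegenerate centered normal laws are regular.
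- A law is *defended* if it equals $\eta q_*+(1-\eta)q$ with $q$ regular, as in Roberts and Rosenthal (2009).

Normal laws with covariance between $cI$ and $CI$ are all defended, with $q_*=N(0,cI)$, $\eta=\frac12(c/C)^{p/2}$ and a suitable $b$.

Let $K_t$ be the Metropolis kernel for $e^{-tH}$ with increment law $q_*$, and let $\mathrm{acc}_t(x)$ be its acceptance probability at $x$. Its Dirichlet form is
$$\mathcal E_t(F)=\frac12\iint_{S\times S}q_*(y-x)\,e^{-t\max(H(x),H(y))}\,(F(x)-F(y))^2\,dx\,dy.$$

## 3 Adaptive PT Algorithm

An adaptive PT algorithm starts from a fixed $(z^{(0)},\theta^{(0)})$. It draws $z^{(n+1)}$ from $P_{\theta^{(n)}}(z^{(n)},\cdot)$ using fresh randomness, where $\theta^{(n)}$ may depend on the whole past $\mathcal F_n$. It is *ergodic* if the law of $x_1^{(n)}$ tends to $\pi$ in total variation. We use the following conditions.

**(s1) Proposals.** Every $q_l^{(n)}$ is regular or defended, and $q_1^{(n)}$ is defended.

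**(s2) Diminishing adaptation.** $D_n=\sup_z\|P_{\theta^{(n+1)}}(z,\cdot)-P_{\theta^{(n)}}(z,\cdot)\|\to0$ almost surely.

**(s3) Separation.** $\limsup_nt_2^{(n)}<1$ almost surely.

**(s4) Geometric ergodicity.** $K_1$ has a positive spectral gap in $L^2(\pi)$.

Condition (s4) is equivalent to geometric ergodicity of $K_1$ from almost every point (Roberts and Rosenthal 1997). It holds under the tail conditions of Miasojedow et al. (Jarner and Hansen 2000). It also holds for the Laplace density (Mengersen and Tweedie 1996), and it survives multiplication of $\pi$ by any measurable factor bounded away from zero and infinity.

For real $u$ and $c>0$,
$$|1\wedge e^{-u}-1\wedge e^{-cu}|\le|\log c|.\tag{1}$$
Hence (s2) holds if the one-step changes of $\log t_l$, of $\log(t_l-t_{l+1})$, and of $q_l$ in total variation tend to zero almost surely. The last requirement holds for unconstrained Robbins–Monro tuning of the log scale of a normal proposal.

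We also study a particular rule for the temperatures. Let $\Psi:\mathbb R\to(0,1)$ be a decreasing Lipschitz bijection and put $t_{l+1}=t_l\Psi(\rho_l)$. When the pair $(l,l+1)$ is chosen at step $n$, set
$$\rho_l^{(n+1)}=\rho_l^{(n)}+a_n\,(ER^{(n)}-\alpha),\qquad a_n=a_0(n+1)^{-\xi}.\tag{2}$$
Here $ER^{(n)}$ is the indicator that the exchange is accepted, $\alpha\in(0,1)$, $a_0>0$ and $\xi\in(1/2,1]$. No projection is applied. This is the exchange-ratio rule of Araki and Ikeda in order-preserving coordinates, as in Miasojedow et al.

For $\Psi(\rho)=1/(1+e^\rho)$, the above requirements on the temperatures hold automatically. They also hold for the choice $\Psi(\rho)=\exp(-e^\rho)$ of Miasojedow et al. when $\xi=1$ and $a_0\le1$, since then $a_ne^{\rho_l^{(n)}}=O(n^{-\alpha})$.

## 4 Examples

Two examples show that neither (s3) nor (s4) can be omitted from Theorem 2. In both, $p=1$, $L=2$ and $q_1=q_2=q_*$. The schedule of $t_2$ is deterministic and its logit moves in steps tending to zero, so (s1) and (s2) hold.

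### 4.1 Failure without separation

Let $\pi$ be standard normal. For $m=2,3,\dots$, move $t_2$ slowly to $m^{-10}$ and wait until the chain is within $1/m$ of stationarity. Then raise $t_2$ to $1-m^{-20}$ in $m$ equal logit steps.

With probability tending to one, $m^4\le|x_2|\le m^6$ and $|x_1|\le m$ before the rise, and neither particle travels farther than $m^2$ during it. An exchange is then accepted with probability tending to one. So at this time or the next, the distant particle is at level 1 with probability bounded away from zero. The algorithm is not ergodic.

### 4.2 Failure without geometric ergodicity

Let $S$ be a union of intervals $S_0,S_1,\dots$, placed from left to right. The interval $S_0$ has length one and energy zero. For $m\ge1$, $S_m$ has a part of length $2^{-m}$ and energy zero, and a part of length $m!$ and energy $h_m$. Here $h_0=2$ and $h_m=h_{m-1}\log(4^mm!)$. Then $\pi_{1/h_m}(S_m)\to1$.

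In round $m$, move $t_2$ slowly to $1/h_m$ and wait for approximate stationarity. With probability tending to one, $x_2\in S_m$ and $x_1\in S_0\cup\dots\cup S_{m-1}$. Now raise $t_2$ slowly to $1/2$ and hold it there.

If each particle is confined to its own one of these two sets, the chain is uniformly ergodic. Its stationary probability of $\{x_1\in S_m\}$ is at least $1/3$, because $m!\,e^{-h_m/2}\le2^{-m}$. The time needed to reach probability $1/4$ does not depend on the locations of $S_m,S_{m+1},\dots$. Place the intervals so far apart that confinement holds for that time with probability tending to one. Then (s3) holds, but $x_1^{(n)}$ is not bounded in probability.

## 5 Energy Inequalities

In this section there is no adaptation. A measurable $\varphi:S\to[-1,1]$ is *$t$-admissible* if $\varphi\le\mathrm{acc}_t$ on $S$ and
$$\int_S\varphi F^2e^{-tH}\le\mathcal E_t(F)\qquad\text{for all }F\in L^2(S,e^{-tH}dx).$$

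Consider $m\le L$ particles $y^{(n)}\in S^m$ that start from any fixed point and follow a *deterministic schedule*. At step $n$ the schedule specifies $U_n(y)=\sum_is_{n,i}H(y_i)$, with $s_{n,i}\in[0,1]$, and one of three moves for $e^{-U_n}$:

- no move;
- a Metropolis exchange of two given coordinates;
- a parallel step, with given proposals from a fixed list of $L$ regular or defended laws.

Let $\varphi_n=0$ in the first two cases. In the third, $\varphi_n$ is either zero or, for some coordinate $i$ with a defended proposal, a function that is $s_{n,i}$-admissible in $y_i$ for all values of the other coordinates.

**Lemma 1.** There are $C$ and $N_0$, depending only on $p,L,b$, such that for $N\ge N_0$, with probability at least $1-N^{-3}$,
$$\sum_{n<n'}\Big[\eta\varphi_n(y^{(n)})+U_n(y^{(n+1)})-U_n(y^{(n)})\Big]\le C\log N\qquad\text{for all }n'\le N.$$

*Proof.* See Appendix A.

**Lemma 2.** Assume (s4). After deleting from $S$ a null set that avoids the initial points, the following hold.

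1. The sets $\{H\le M\}$ are bounded, $\inf_{t,x}\mathrm{acc}_t(x)>0$, and $\pi_t$ exists for all $t\in(0,1]$.
2. For each $\delta\in(0,1]$ there is $\kappa\in(0,1]$ such that $sg-3s^2/\kappa$ is $t$-admissible whenever $t\in[\delta/2,1]$, $|g|\le1$, $\pi_t(g)=0$ and $0<s\le\kappa/3$.
3. There are $c_\delta,M_\delta>0$ such that for each $t\in[\delta/2,1]$ some $t$-admissible function is at least $c_\delta$ on $\{H>M_\delta\}$.

*Proof.* See Appendix B.

The deletion does not change the law of the algorithm, and we make it whenever (s4) is assumed.

Now run $P_\theta$ with proposals as in (s1). Let $e_1\le\dots\le e_L$ be the ordered energies of a state. The state is *sorted* if $H(x_l)=e_l$ for all $l$. Fix a rank $j$ and $\delta\in(0,1]$, and suppose that $\theta$ has a *cut*, meaning a level $\ell\ge j$ with $t_\ell-t_{\ell+1}\ge\delta$. Let $Y_n$ be the $j$th smallest energy among levels $1,\dots,\ell$ at time $n$. Then $Y_n\ge e_j(z^{(n)})$, with equality at sorted states, and
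$$Y_{n+1}-Y_n\le\omega_n/\delta.\tag{3}$$

We consider three choices of a process $\psi_n$.

**(A)** $j=\ell=1$ and $\psi_n=\chi_n\varphi(x_1^{(n)})$, where $\varphi$ is 1-admissible and $\chi_n\in\{0,1\}$ is deterministic.

**(B)** $j=1$ and $\psi_n=\varphi(x_r^{(n)})$ for some level $r$ with $q_r$ defended. Here $\varphi$ is $t_r$-admissible, and $\varphi\le0$ on $\{H>M\}$ for a fixed $M$.

**(C)** Condition (s4) holds, every $q_l$ is defended, and $\psi_n=c_\delta$.

In case (C) put $d=e_j-e_{j-1}$, with $e_0=0$. In cases (A) and (B) put $d=\infty$. With $\beta=\eta\alpha_r/L$ and $\varepsilon>0$, define the *gain*
$$\Gamma_n=\sum_{i<n}(\varepsilon-\beta\psi_i)+Y_0-Y_n.$$

**Proposition 3.** In each case, for all $\varepsilon,G>0$ there is $B$, independent of $\theta,\varphi,\chi$, with the following property. From every sorted state with $d\ge B$ there is a stopping time $\tau\le B$ with $E[\Gamma_\tau\wedge B]\ge G$.

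**Corollary 4.** In case (A), for every $\varepsilon>0$ there are $B$ and $N_0$ such that
$$E\Big[\beta\sum_{n<N}\chi_n\varphi(x_1^{(n)})+\max\big(H(x_1^{(N)})-H(x_1^{(0)}),\,-BN\big)\Big]\le2\varepsilon N\tag{4}$$
for all $N\ge N_0$, all $\varphi$ and $\chi$, all $\theta$ with $t_2\le1-\delta$, and all initial states.

*Proof.* See Appendix C for both statements.

The auxiliary energies appear neither in (4) nor in its constants. This inequality takes the place of joint mixing.

## 6 Convergence Theorems

**Theorem 1.** Assume (s1), (s2) and (s3), and put $W_n=|x_1^{(n)}|+H(x_1^{(n)})$.

1. The algorithm is ergodic if and only if $(W_n)$ is bounded in probability.
2. For each bounded measurable $g$,
$$\frac1n\sum_{i<n}g(x_1^{(i)})\to\pi(g)\tag{5}$$
almost surely on the event $\{\lim_{M\to\infty}\limsup_nn^{-1}\#\{i<n:W_i>M\}=0\}$.

*Proof.* See Appendix D.

There is no tail condition here, and the auxiliary distributions may be improper.

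**Theorem 2.** Assume (s1)–(s4). Then the algorithm is ergodic, and (5) holds almost surely for each bounded measurable $g$.

*Proof.* See Appendix E.

For example, take $\pi>0$ and $t_L=0$. The joint chain then has no stationary distribution, but Theorem 2 applies.

For $0<t'\le t\le1$, let $\bar R(t,t')$ be the mean exchange probability between independent samples from $\pi_t$ and $\pi_{t'}$.

**Theorem 3.** Assume (s2) and (s4), that every $q_l^{(n)}$ is defended, and that $S$ has infinite volume. Let the temperatures follow (2). Then there is a unique ladder $1=\hat t_1>\dots>\hat t_L>0$ with $\bar R(\hat t_l,\hat t_{l+1})=\alpha$ for all $l<L$, and $t^{(n)}\to\hat t$ almost surely. The conclusions of Theorem 2 also hold.

*Proof.* See Appendix F.

## 7 Conclusions

Under (s1)–(s3), geometric ergodicity of one untempered Metropolis kernel is enough to validate adaptive PT. Under the hypotheses of Theorem 3, the exchange-ratio rule enforces (s3) by itself and finds the intended ladder.

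The results give no useful convergence rates. They concern powers of the target and random-walk proposals. We have not treated tempering towards a non-flat reference density, or unconstrained covariance learning at level 1 without a fixed component.

# Appendix

Constants $c,C$ may change from line to line.

## A Proof of Lemma 1

**Lifting.** The proposals have at most $2L$ regular components. Write component $c$ as the law of $A_c\zeta_c$. Label the particles, and let $w_{ic}$ be the sum of the variables $\zeta_c$ in the moves that particle $i$ has accepted with component $c$. Its position is then $y_i^{(0)}+\sum_cA_cw_{ic}$. These coordinates remove all dependence on the proposal scales.

Let $\sigma$ be the arrangement of the labels, and $J$ the set of pairs $(i,c)$ with at least one accepted move. Then $(J,w,\sigma)$ is a Markov chain, and $J$ grows at most $2L^2$ times. For fixed $J$, let $\lambda$ be Lebesgue measure in $(w_{ic})_{(i,c)\in J}$ times counting measure in $\sigma$, restricted to positions in $S$.

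At any time $n\le N$, the law of $(w,\sigma)$ on $\{J_n=J\}$ has density at most $(bN)^{|J|}$ with respect to $\lambda$. Indeed, each $w_{ic}$ equals the value proposed for it at one of at most $N$ steps. For a given choice of these steps, the proposed values have successive conditional densities at most $b$.

**Contraction.** Let $Q_n$ be the kernel of step $n$, killed when $J$ grows. A move with one component is either a Metropolis move in $w_{ic}$ or, if $(i,c)\notin J$, multiplication by the rejection probability. These moves and the exchanges are self-adjoint contractions on $L^2(e^{-U_n}\lambda)$.

The kernel $K_t$ is positive semidefinite (Baxendale 2005). This follows from $\min(u,v)=\int_0^\infty1_{u>s}1_{v>s}\,ds$ and the positive definiteness of $q_*$. Thus $K_t^2\le K_t$.

Suppose $\varphi_n\ne0$, and let $Q'$ be the $q_*$-move of the coordinate associated with $\varphi_n$. Then
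$$\|Q'F\|^2\le\int(1-\varphi_n)F^2e^{-U_n}d\lambda.$$
When $(i,c)\in J$, this is admissibility on each fibre in which only $w_{ic}$ varies. When $(i,c)\notin J$, it follows from $(1-\mathrm{acc})^2\le1-\varphi_n$.

By convexity, the full move $Q=\eta Q'+(1-\eta)Q''$ of that coordinate satisfies $\|QF\|\le\|e^{-\eta\varphi_n/2}F\|$. Taking adjoints gives $\|e^{\eta\varphi_n/2}Q\|\le1$. A parallel step is $Q$ composed with the moves of the other coordinates. Hence in all cases
$$T_n=e^{\eta\varphi_n/2}e^{-U_n/2}Q_ne^{U_n/2}$$
is a positivity-preserving contraction on $L^2(\lambda)$.

**Conclusion.** Let $\mathcal B=\{\max|w_{ic}|\le N^5\}$, so that $\lambda(\mathcal B)\le N^C$. By Markov's inequality, the chain leaves $\mathcal B$ by time $N$ with probability at most $LbN^{-4}$.

Let $\Sigma_{n,n'}$ be the sum in the lemma over steps $n,\dots,n'-1$. The expectation of $e^{\Sigma_{n,n'}/2}$, on the event that $J_n=J_{n'}=J$ and both endpoints lie in $\mathcal B$, is at most
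$$(bN)^{|J|}\langle1_{\mathcal B},T_n\cdots T_{n'-1}1_{\mathcal B}\rangle_\lambda\le N^C.$$
Apply Markov's inequality and take a union bound over $n,n',J$. Except with probability $O(N^{-4})$, we get $\Sigma_{n,n'}\le C\log N$ on every interval where $J$ is constant.

Except with probability $LN^{-4}$, no test accepts an increase above $5\log N$. Each step at which $J$ grows then contributes at most $1+5L\log N$. There are boundedly many intervals and such steps, which proves the lemma. ∎

## B Proof of Lemma 2

**Part 1.** Let $\kappa_1$ be the gap of $K_1$. Testing it on indicators of sets of small probability gives $\mathrm{acc}_1\ge\kappa_1$ almost everywhere. Delete the exceptional points other than the initial ones, where $\mathrm{acc}_1>0$ in any case. Then $\mathrm{acc}_t\ge\mathrm{acc}_1\ge c>0$ on $S$. Since $\mathrm{acc}_1\le(q_**\pi)/\pi$ and $q_**\pi$ vanishes at infinity, the sets $\{H\le M\}$ are bounded.

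For $F=(1+|x|\wedge R)^k$ we have $\mathcal E_1(F)\le C_k\int(1+|x|)^{2k-2}\pi$. The median of $F$ is bounded in $R$. The gap therefore shows, by induction on $k$, that $\pi$ has all moments. Hölder's inequality then gives $\int\pi^t<\infty$.

**Consequences of a gap.** Suppose that $\kappa\le1$ is a lower bound for both $\mathrm{acc}_t$ and the gap of $K_t$. For $g$ as in part 2 and $v^2=\mathrm{Var}_{\pi_t}F$,
$$s\,\pi_t(gF^2)\le3sv\,\pi_t(F^2)^{1/2}\le\kappa v^2+\frac{3s^2}{\kappa}\pi_t(F^2).$$
This gives part 2 at $t$. Part 3 follows with $g=1_{H>M}-\pi_t(H>M)$ and $s=\kappa/12$, where $\pi_t(H>M)\le1/2$. In particular both parts hold at $t=1$. It remains to bound the gap uniformly for $t\in[\delta/2,1]$.

**The gap of $K_t$.** Apply Lemma 1 to the chain $K_1$, with the function from part 3. There is $c>0$ such that, for large $N$ and $H(x)>M+N$, the following has probability at least $1/2$: within $N$ steps the chain from $x$ reaches a point $y$ with
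$$H(y)\le H(x)-cN,\qquad|y-x|\le N^2.$$
Let $J(x,dy)$ be the sub-probability law of the first such point, and put $J(x,\cdot)=0$ for other $x$.

The density of $J$ is at most $N\sup q_*$. So $\mu=e^{-tH}dx$ satisfies $\mu J\le CN^{2p+1}e^{-c\delta N/2}\mu\le\mu/16$ for a large $N$, which we now fix. Listing the accepted steps gives $J\le2^N\sum_{m\le N}K_t^m$, so
$$\iint\mu(dx)J(x,dy)(F(x)-F(y))^2\le C\mathcal E_t(F).$$
Integrating $F(x)^2\le2(F(x)-F(y))^2+2F(y)^2$ against $\mu(dx)J(x,dy)$ yields
$$\int F^2d\mu\le C\mathcal E_t(F)+\frac43\int_{H\le M+N}F^2d\mu.$$
Subtract from $F$ its Lebesgue mean over the bounded set $\{H\le M+N\}$. The kernel of $\mathcal E_t$ is bounded below on this set, so the last integral is at most $C\mathcal E_t(F)$. ∎

## C Proofs of Proposition 3 and Corollary 4

An exchange of a pair with $H(x_l)>H(x_{l+1})$ is always accepted. Hence from any state, with probability at least $p_0=\varsigma^{L^2}$, exchanges alone sort the state within $L^2$ steps. This remains true under adaptation.

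For $j\le k\le L$ put $V_k=\sum_{l=j}^kt_l(e_l-e_j)$. Exchanges do not change $V_k$ or $d$.

**Lemma 5.** The following holds for all large $N$, uniformly in $\theta,\varphi,\chi$. Start from a sorted $z$ with $V_k(z)\le\sqrt N$ and $d(z)\ge2N^{20}$, and put $h=e_j(z)$. With probability at least $1-N^{-2}$, one of these events occurs:

- **(i)** $e_j(z^{(n)})<h-N^4$ for some $n\le N$.
- **(ii)** $k<L$, and for some $n\le N$ both $V_{k+1}(z^{(n)})\le N^{21}$ and $d(z^{(n)})\ge d(z)-2N^4$.
- **(iii)** The first sorted time $\tau\ge N/2$ is at most $N$, and $\Gamma_\tau\ge\varepsilon N/2-N^{3/4}$.

*Proof.* **Step 1: three classes of particles.** Call the particles initially at levels $l<j$ *lower*, those at $j\le l\le k$ *middle*, and the others *upper*. Call the gap between levels $l$ and $l+1$ *thin* if $t_l-t_{l+1}\le N^{-10}t_l$, and *thick* otherwise. The thick gaps divide the levels into groups. Within a group the inverse temperatures agree up to a factor of two.

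Let $\nu$ be the first time at which either $e_j<h-N^4$, or $k<L$ and $t_{k+1}(e_{k+1}-h)<N^{20}$. Discard the event, of probability at most $LN^{-4}$, that a test before time $N$ accepts an increase above $5\log N$. We claim the following at times $n\le\nu\wedge N$.

- **(P1)** No exchange between different classes has been accepted at a thick gap.
- **(P2)** Each lower particle has gained at most $N^2$ in energy. Moreover, $\sum t_l(H(x_l)-h)_+\le N^2$, where the sum is over the levels holding middle particles.
- **(P3)** If $n<\nu$, middle particles have $H\ge h-N^4$ and upper particles have $t_{k+1}(H-h)\ge N^{20}$.

By (P1), each group holds as many particles of each class as at time zero. So lower particles are at inverse temperatures at least $\delta/2$. The $i$th middle particle in order of level is at inverse temperature at least $t_{j+i-1}/2$.

We argue by induction on $n$. Property (P2) follows from (P1). A lower particle gains at most $10\delta^{-1}\log N$ per step. The middle sum starts at most at $\sqrt N$. In one step it either increases by at most $5L\log N$ or, at an exchange with another class, is multiplied by at most $(1-N^{-10})^{-1}$.

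Property (P3) follows from (P2) by counting. A middle particle below $h-N^4$ would, with the lower ones, force $e_j<h-N^4$. An upper particle violating (P3) would, with the lower and middle ones, force $t_{k+1}(e_{k+1}-h)<N^{20}$.

Finally, let $n<\nu$ and suppose that particles of different classes meet at a thick gap $l$. By (P1), the lower-ranked class is at level $l$. By (P2) and (P3), $t_l(H(x_{l+1})-H(x_l))\ge\delta N^{20}/4$. Their exchange would give an increase of at least $\delta N^{10}/4$, so it is rejected. This proves (P1) at time $n+1$.

Suppose that $\nu\le N$ and (i) fails. At time $\nu$, (P1) and (P2) give $t_l(e_l-h)\le2N^2$ for $j\le l\le k$. Also $t_{k+1}(e_{k+1}-h)<N^{20}$, $e_j\ge h-N^4$, and $e_{j-1}$ has risen by at most $N^2$. So (ii) holds. It remains to treat the event $\nu>N$.

**Step 2: decoupling.** Define a modified chain by changing only the exchanges between a middle particle and a non-middle one. At thick gaps they are rejected. At thin gaps they are decided with the energy of the middle particle replaced by $h$.

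Suppose that before time $\nu$ a middle particle $x$ and a non-middle particle $x'$ meet at a thin gap. Then (P1)–(P3) give
$$|H(x)-h|\le N^{-16}|H(x')-h|.$$
By (1), the two acceptance probabilities differ by at most $2N^{-16}$. We can therefore couple the chains to agree up to time $\nu\wedge N$, outside a further event of probability at most $2N^{-15}$.

In the modified chain, the positions and levels of the non-middle particles evolve autonomously. Condition on their whole trajectory and on all choices of step type and pair. The middle particles, listed in order of level, then follow a deterministic schedule. An exchange with a non-middle particle does not move them in this list. It only changes one inverse temperature and proposal.

**Step 3: the energy balance.** At parallel steps choose $\varphi_n$ as follows.

- In case (A), the first gap is thick, so level 1 always holds a middle particle. Use $\chi_n\varphi(x_1)$.
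- In case (B), use $\varphi(x_r)$ if level $r$ holds a middle particle, and zero otherwise. Upper particles have $H>M$.
- In case (C), use the function of Lemma 2(3) at the first middle particle. Its energy is at least $h-N^4>M_\delta$.

In each case $\varphi_n\ge\psi_n$ before time $\nu$.

Let $\widetilde U_n=\sum t_l(H(x_l^{(n)})-h)$, summed over the levels holding middle particles. Its increments are the energy terms in Lemma 1, except at exchanges with other classes. Each of those changes it by at most $N^{-6}$.

Apply Lemma 1 with the above $\varphi_n$, and again with $\varphi_n=0$. By Azuma's inequality, the sum of $\psi_n$ over parallel steps differs from $\alpha_r\sum\psi_n$ by at most $N^{2/3}$, uniformly up to time $N$. Thus on $\{\nu>N\}$, outside an event of probability $O(N^{-3})$,
$$\widetilde U_{n'}+\eta\alpha_r\Big(\sum_{n<n'}\psi_n\Big)_+\le2N^{2/3}\qquad\text{for all }n'\le N.$$

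The time $\tau$ in (iii) exceeds $N$ with exponentially small probability. At time $\tau$ the middle particles occupy levels $j,\dots,k$. Hence $\widetilde U_\tau\ge T(Y_\tau-h)$, where $T=\sum_{l=j}^kt_l\in[\delta,L]$. Dividing by $T$ gives
$$Y_\tau-h+\beta\sum_{n<\tau}\psi_n\le2N^{2/3}/\delta\le N^{3/4},$$
which implies (iii). ∎

**Proof of Proposition 3.** We prove the following by downward induction on $k$.

> For all $R,G$ there is $B$ such that the conclusion of Proposition 3 holds from sorted states with $V_k\le R$ and $d\ge B$.

Since $V_j=0$, the case $k=j$ is the proposition.

Take $N\ge R^2$ large and put $Z=\sum_{n<2N}(1+\omega_n/\delta)$. By (3), $\Gamma_n\ge-Z$ for $n\le2N$, and $EZ^2=O(N^2)$. If $k<L$, apply the induction hypothesis with
$$R'=N^{21},\qquad G'=N^2(G+EZ)/p_0$$
to obtain $B'$. If $k=L$, let $B'=0$. Put $B=B'+2N^{20}$. There are three possibilities.

1. *Event (i) has probability at least $N^{-2}$.* With probability at least $p_0N^{-2}$, the chain reaches a sorted state with $e_j<h-N^4$ by time $2N$. Stop there, or else at $2N$. The expected truncated gain is at least $p_0N^{-2}(N^4-2N)-EZ\ge G$.

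2. *Event (ii) has probability at least $N^{-2}$.* With probability at least $p_0N^{-2}$, the chain reaches by time $2N$ a sorted state with $V_{k+1}\le R'$ and $d\ge B'$. Continue from there with the rule given by the induction hypothesis, or else stop at $2N$. The expected truncated gain is at least $p_0N^{-2}G'-EZ=G$.

3. *Otherwise (iii) has probability at least $1-3N^{-2}$.* Stop at $\tau\wedge N$. By Cauchy–Schwarz, the complement of (iii) costs $O(1)$. The expected truncated gain is at least $\varepsilon N/4\ge G$. ∎

We take the optimal stopping rule given by backward induction, so that it is measurable in the initial state and parameter.

**Proof of Corollary 4.** Repeat the following cycle: wait for a sorted state, then use Proposition 3. Choose $G$ larger than a uniform bound on the mean of $\sum(1+\omega_n/\delta)$ over a wait. Let $X_i$ be the truncated gain of the $i$th rule minus this sum over the $i$th wait. Then $X_i\le B$, and its conditional mean is nonnegative.

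Each cycle takes at least one step. Let $I\le N$ be the number of cycles begun before time $N$, so that $E\sum_{i\le I}X_i\ge0$. Let $Z_i$ be the sum of $1+\omega_n/\delta$ over cycle $i$. These variables have bounded second moments, so $EZ_I=O(\sqrt N)$. Since
$$\Gamma_N\wedge BN\ge\sum_{i\le I}X_i-B-Z_I,$$
we get $E[\Gamma_N\wedge BN]\ge-\varepsilon N$ for large $N$. This implies (4) with $B+1$ in place of $B$. ∎

## D Proof of Theorem 1

We use two standard facts, for fixed $N$.

**(F)** Given $\mathcal F_n$, the next $N$ states are within $N^2E[\sup_{m\ge n}D_m\mid\mathcal F_n]$, in total variation, of the chain with parameter frozen at $\theta^{(n)}$. This follows by replacing one kernel at a time. By (s2) and dominated convergence for conditional expectations, the bound tends to zero almost surely.

**(W)** For bounded adapted $X_n$, the partial sums of $X_n-E[N^{-1}\sum_{i<N}X_{n+i}\mid\mathcal F_n]$ are almost surely $o(n^\xi)$ for every $\xi>1/2$. Indeed, up to a bounded term they are sums of finitely many martingales with bounded increments.

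**Step 1: test functions.** Write $K=K_1$. For $|g|\le1$ and $0<s\le1/(4m)$, put
$$u=1+s\sum_{i<m}K^ig,\qquad\varphi=(u-Ku)/u.$$
Then $\varphi$ is 1-admissible. The pointwise bound follows from $Ku\ge(1-\mathrm{acc}_1)u$. The integral bound follows from
$$(u(x)-u(y))\Big(\frac{F(x)^2}{u(x)}-\frac{F(y)^2}{u(y)}\Big)\le(F(x)-F(y))^2.$$
Moreover, $|\varphi-s(g-K^mg)|\le4ms^2$.

Apply (4) to $\pm g$, choosing first $s$, then $\varepsilon$, then $N$. For all $m,M,\delta,\varepsilon'$ and all large $N$, we obtain
$$\Big|E\,\frac1N\sum_{i<N}\chi_i\,(g-K^mg)(x_1^{(i)})\Big|\le\varepsilon'\tag{6}$$
for every frozen chain with $t_2\le1-\delta$ and $H(x_1^{(0)})\le M$. The bound is uniform in $g$ and $\chi$.

We also have
$$\sup_{x\in S,\,|x|\le M}\|K^m(x,\cdot)-\pi\|\to0.\tag{7}$$
To see this, note that $\mathrm{acc}_1\ge(q_**\pi)/\sup\pi$ is bounded below on this set. The accepted moves from it have densities dominated by one integrable function. Finally, $K^m(y,\cdot)\to\pi$ for almost every $y\in S$, by irreducibility and aperiodicity. Decomposing at the first accepted move gives (7).

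**Step 2: the strong law.** Work on the event in part 2. Choose $M$ so that $\{W_i>M\}$ has upper frequency at most $\varepsilon'$. Choose $\delta$ by (s3) and $m$ by (7). Then (6), (F) and (W) show that the averages of $g-K^mg$ are eventually $O(\varepsilon')$. By (7), so are those of $K^mg-\pi(g)$. Only countably many choices of the constants are needed, so (5) follows.

**Step 3: regularity in time.** Let $Q=P_\theta^2$ and $\mathcal C=\{z:Q(z,\{z\})\ge\varsigma^2/2\}$. Consider choosing the pair $(1,2)$ twice in succession.

If $H(x_1)\le H(x_2)$, the chain returns to $z$ with probability $R_1+(1-R_1)^2\ge3/4$, so $z\in\mathcal C$. Otherwise the first exchange is accepted, and the second either returns to $z$ or leaves the chain in $\mathcal C$. Hence $Q(z,\mathcal C)\ge\varsigma^2/2$ for $z\notin\mathcal C$.

Represent the $Q$-chain as another chain with independent geometric holding times, of holding probability $\varsigma^2/4$, inserted at its visits to $\mathcal C$. A sum of $k$ such times is within $O(k^{-1/2})$ of its shift by one in total variation. Coupling these sums gives $\sup_{\theta,z}\|Q^{m+1}(z,\cdot)-Q^m(z,\cdot)\|\to0$. By (F), the total variation distance between the laws of $z^{(n+2)}$ and $z^{(n)}$ tends to zero.

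**Step 4: ergodicity.** Suppose that $(W_n)$ is bounded in probability. Choose $M,\delta$ so that $P(W_n>M\text{ or }t_2^{(n)}>1-\delta)\le\varepsilon'$ for large $n$. Choose $m$ by (7). Apply (6) and (F) at time $n$, with $N$ even and $\chi_i$ the indicator that $i$ is even.

For large $n$, the average of the laws of $x_1^{(n)},x_1^{(n+2)},\dots,x_1^{(n+N-2)}$ is then within $O(\varepsilon')$ of $\pi$. By Step 3, so is the law of $x_1^{(n)}$. The converse is immediate. ∎

## E Proof of Theorem 2

By Egorov's theorem there are $n_0$, $\delta$ and a deterministic sequence $d_n\to0$ such that, with probability as close to one as we wish,
$$t_2^{(n)}\le1-\delta\quad\text{and}\quad D_n\le d_n\qquad\text{for all }n\ge n_0.$$
Modify the algorithm by freezing the parameter just before a violation, using any valid parameter if $t_2^{(n_0)}>1-\delta$. It suffices to treat this modification.

Put $Y_n=H(x_1^{(n)})$ and $\Delta_n=Y_{n+N}-Y_n$. By (3), the positive parts of $\Delta_n$ have uniformly exponential conditional tails. Hence (4) and (F) give, for all $n$ beyond a deterministic time,
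$$E\Big[\beta\sum_{i<N}\varphi(x_1^{(n+i)})+\max(\Delta_n,-BN)\,\Big|\,\mathcal F_n\Big]\le3\varepsilon N.\tag{8}$$

**The strong law.** Sum (8) over consecutive blocks and use the martingale strong law. The $\Delta_n$ telescope, $Y_n\ge0$, and $\varepsilon$ is arbitrary. Thus $\limsup n^{-1}\sum_{i<n}\varphi(x_1^{(i)})\le0$ almost surely. Taking the functions of Lemma 2(2) for $\pm g$ and letting $s\to0$ proves (5).

**Ergodicity.** Take $\varphi\ge c>0$ on $\{H>M\}$ from Lemma 2(3), and $\varepsilon=\beta c/6$. Let $A$ be the event that $Y\le M$ at some time in the block. Then (8) gives
$$E[\max(\Delta_n,-BN)\mid\mathcal F_n]\le-\beta cN/2+2NP(A\mid\mathcal F_n).$$
By (3), the conditional probability of $A\cap\{\Delta_n>-(B+2)N\}$ tends to zero uniformly as $Y_n\to\infty$. So $X=\max(\Delta_n,-(B+2)N)$ has conditional mean at most $-\beta cN/4$ when $Y_n$ exceeds some constant.

The variable $X$ is bounded below and has exponential tails. As in Hajek (1982), a Taylor expansion gives, for small $\lambda>0$,
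$$E[e^{\lambda Y_{n+N}}\mid\mathcal F_n]\le(1-c')e^{\lambda Y_n}+C$$
with $c'>0$. Thus $(Y_n)$ is bounded in probability. By Lemma 2(1), so is $(W_n)$, and Theorem 1 applies. ∎

## F Proof of Theorem 3

**The limiting ladder.** Exchanging the two variables in the integral gives
$$\bar R(t,t')=\pi_{t'}(u(H)),\qquad u(h)=\pi_t(H>h)+\pi_t(H\ge h).$$
Since $S$ has infinite volume, $H$ is not almost everywhere constant, and neither is $u(H)$. As $u$ is nonincreasing, $\partial_{t'}\bar R=-\mathrm{Cov}_{\pi_{t'}}(u(H),H)>0$.

The function $\bar R$ is jointly continuous, and $\bar R(t,t)=1$. As $t'\to0$ we have $\pi_{t'}(H\le M)\to0$ for each $M$, so $\bar R(t,t')\to0$. Hence $\hat t$ exists and is unique.

**Notation.** All estimates below are almost sure. Martingales with bounded conditional second moments of increments are $o(n^\xi)$. Write $X_n\preceq c$ if
$$\max_{m\le n}\sum_{i=m}^{n-1}(X_i-c)=o(n^\xi).$$
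Put $R_l^{(i)}=R_l(z^{(i)},t^{(i)})$. Since $\sum a_i^2<\infty$,
$$\rho_l^{(n)}-\rho_l^{(m)}=\varsigma\sum_{i=m}^{n-1}a_i(R_l^{(i)}-\alpha)+o(1)$$
as $m\to\infty$, uniformly in $n\ge m$. This gives the following criterion.

**(E)** Let $c<\alpha$. Suppose that $\sum_{i=m}^{n-1}(R_l^{(i)}-c)\le o(n^\xi)$, uniformly over the intervals $[m,n)$ on which $\rho_l\ge\rho^*$. Then $\limsup\rho_l^{(n)}\le\rho^*$.

Indeed, summation by parts gives $\rho_l^{(n)}-\rho_l^{(m)}\le-c'\sum_{i=m}^{n-1}a_i+o(1)$ on such intervals, with $c'>0$. Now use $a_i\to0$ and $\sum a_i=\infty$. The symmetric statement holds for the lower limit.

**Blocks.** Fix $j,\delta,\varepsilon$ and one of the cases (B), (C). We divide time into blocks that begin and end at sorted states. At the start of a block, take the smallest cut $\ell\ge j$. One exists if $t_j\ge L\delta$; if none exists, we end the construction.

Call the block *good* if Proposition 3 applies to its initial state and parameter. In that case apply the stopping rule $\tau$ to the adaptive path, and otherwise let $\tau=1$. Then wait for a sorted state.

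Let $Z'$ and $Z''$ be the sums of $1+2\omega_n/\delta$ over these two parts of the block. They have uniformly exponential conditional tails, so block lengths are $O(\log n)$. The temperatures move by $O(a_n)$ per step. Hence in all late blocks the gap at the cut stays above $\delta/2$, and (3) holds with $\delta/2$.

Put $X=\min(-(\Gamma_\tau\wedge B),Z')+Z''$. Then $-B\le X\le Z'+Z''$, and in all late blocks
$$e_j(\text{end})-e_j(\text{start})+\sum_{\text{block}}(\beta\psi_n-\varepsilon)\le X.\tag{9}$$
The conditional mean of $Z''$ is bounded independently of $G$. Choose $G$ large. By (F) and uniform integrability, $X$ has conditional mean at most $-1$ in all late good blocks.

**Step 1: energies.** We show by induction on $j$ that, on $\{\inf_nt_j^{(n)}\ge L\delta\}$,
$$Y_n=o(n^\xi),\qquad\text{and for each }\varepsilon'>0\text{ there is }M\text{ with }1_{Y_n>M}\preceq\varepsilon'.\tag{10}$$
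Here we use the blocks of case (C) with $\varepsilon=\beta c_\delta$, and $Y_n$ uses the cut of the current block. Since $e_j\le Y$, the same assertions then hold for $e_j(z^{(n)})$.

Let $y_i$ and $y_i'$ be the values of $e_j$ and $e_{j-1}$ at the start of block $i$. By (9), $y_{i+1}-y_i\le X_i$ for large $i$. The block is good when $y_i-y_i'\ge B$.

Let $w(y)=\min(1,(y/M-1)_+)$ and $f(y)=\int_{-\infty}^yw$. Then
$$f(y_{i+1})-f(y_i)\le w(y_i)X_i+X_i^2/(2M).$$
For large $i$, the right side has conditional mean at most $-w(y_i)+C1_{y_i'>M-B}+C/M$. The middle term vanishes for $j=1$ and $M>B$. For $j>1$ it is controlled by the induction hypothesis. Block lengths have bounded conditional moments, so for any $\varepsilon''\in(0,1)$ and large $M$,
$$f(y_k)+\sum_{i=m}^{k-1}w(y_i)\le f(y_m)+\varepsilon''(k-m)+o(k^\xi)\qquad\text{for all }m\le k.$$

Take $m$ to be the last index up to $k$ with $y_m\le2M$, or the first index if there is none. This gives $y_k=o(k^\xi)$. Substituting back gives $1_{y_i>2M}\preceq\varepsilon''$.

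Within a late block, $Y$ rises by at most $Z'+Z''$, which also bounds the length of the block. The exponential tails of $Z'+Z''$ now give (10), with threshold $3M$ for large $M$.

**Step 2: the inverse temperatures stay positive.** Let $j<L$ and work on $\{\inf_nt_j^{(n)}\ge L\delta\}$. We show that $\inf_nt_{j+1}^{(n)}>0$. Put $\varepsilon'=\alpha/8$. Take $M_1$ from (10), and $M>M_1$ with $e^{-\delta(M-M_1)}\le\varepsilon'$.

Choose $M'>M$ so that the volume of $\{H\le M'\}$ exceeds $6/\varepsilon'$ times that of $\{H\le M\}$. Both sets are bounded. Integrate $F(x)^2\le2(F(x)-F(y))^2+2F(y)^2$ over $x$ in the smaller set and average over $y$ in the larger. For $t\le t_0:=\min(\delta,1/M',1/2)$ this gives
$$\int_{H\le M}F^2e^{-tH}\le C\mathcal E_t(F)+\varepsilon'\int_SF^2e^{-tH}.$$
So for some $s>0$, the function $\varphi=s(1_{H\le M}-\varepsilon')$ is $t$-admissible for all $t\le t_0$.

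Use the blocks of case (B), with rank 1, cut size $1/L$, level $r=j+1$ and $\varepsilon=\beta s\varepsilon'$. Sum (9) over an interval $[m,n)$ on which $t_{j+1}\le t_0$. Since $e_1=o(n^\xi)$ by Step 1,
$$\#\{i\in[m,n):H(x_{j+1}^{(i)})\le M\}\le2\varepsilon'(n-m)+o(n^\xi).$$

The blocks of Step 1 that start in this interval have cut $\ell=j$, so $H(x_j^{(i)})\le Y_i$ in them. Apart from $O(\log n)$ initial times, therefore,
$$R_j^{(i)}\le1_{Y_i>M_1}+1_{H(x_{j+1}^{(i)})\le M}+\varepsilon'.$$
Thus (E) applies with $c=\alpha/2$ and $\Psi(\rho^*)=t_0$. Hence $\rho_j$ is bounded above, as required. Induction on $j$, with $\delta$ ranging over the rationals, gives $\inf_nt_L^{(n)}>0$ almost surely.

**Step 3: exchange ratios.** Consider a frozen chain with $t_L\ge\delta$, started from a state with $e_L\le M$. Let $E_l$ denote integration of $x_l$ against $\pi_{t_l}$. Then
$$R_l-\bar R(t_l,t_{l+1})=(R_l-E_lR_l)+(E_lR_l-E_{l+1}E_lR_l).$$
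Each bracket $g$ satisfies $|g|\le1$ and has mean zero in one coordinate.

Condition on the step types and pairs, and apply Lemma 1 to all $L$ particles with $\varphi=\pm sg-3s^2/\kappa$. The energy terms sum to at least $-LM$. The type of step $n$ is independent of $z^{(n)}$, so
$$\Big|E\,\frac1N\sum_{n<N}g(z^{(n)})\Big|\le\frac{3s}{\kappa}+\frac{LM+C\log N}{s\eta\alpha_rN}.$$
This is arbitrarily small for small $s$ and then large $N$.

For the adaptive chain, the one-step changes of $R_l(z,t^{(n)})$ at fixed $z$ are at most $D_n/\varsigma$. Also, $\bar R$ is uniformly continuous for arguments at least $\delta$. Combining these facts with (F), (W) and (10) for $j=L$ gives
$$\pm\big(R_l^{(n)}-\bar R(t_l^{(n)},t_{l+1}^{(n)})\big)\preceq\varepsilon'\qquad\text{for every }\varepsilon'>0.\tag{11}$$

**Step 4: convergence.** Suppose that $t_l^{(n)}\to\hat t_l$, which is true for $l=1$. Let $\Psi(\hat\rho_l)=\hat t_{l+1}/\hat t_l$ and take $\rho^*>\hat\rho_l$. By monotonicity and continuity of $\bar R$, there is $c<\alpha$ such that $\bar R(t_l^{(n)},t_{l+1}^{(n)})\le c$ whenever $n$ is large and $\rho_l^{(n)}\ge\rho^*$.

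By (11) and (E), $\limsup\rho_l^{(n)}\le\rho^*$. The symmetric argument bounds the lower limit, so $\rho_l^{(n)}\to\hat\rho_l$. Induction on $l$ gives $t^{(n)}\to\hat t$. In particular (s3) holds, and Theorem 2 applies. ∎
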